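# Synchronization of Coupled Oscillators: Convergence of the Inverse Kuramoto Series up to an Asymptotically Optimal Cycle-Length Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronized state of a Kuramoto network can be expanded in a Taylor series in the linear flow $\eta=B^\top L^\dagger\omega$. Huang, Jafarpour and Bullo proved convergence on part of the region $\Omega$ in which their test guarantees synchronization. We show that, on every connected weighted graph with a cycle, the series converges on a ball strictly larger than $\Omega$. We then give a convergence test whose threshold does not depend on the weights. If all cycles have length at most $\ell$, the series converges to a locally exponentially stable synchronized state whenever $\|\eta\|_\infty\le(1-o(1))(24\pi/\ell)^{1/3}$, as $\ell\to\infty$. Earlier convergence tests give only order $\ell^{-1/2}$ on this class. The exponent and the constant are optimal in the worst case: at $(1+o(1))(24\pi/\ell)^{1/3}$ there are unweighted planar networks for which the series diverges and no exponentially stable synchronized state exists.

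## I. Introduction

*Problem description and motivation.* The Kuramoto model describes frequency locking in oscillator networks, and its equilibrium equations are also the lossless active power flow equations. Two basic problems are to decide whether a stable synchronized state exists and to locate it. Dörfler, Chertkov and Bullo [1] proposed the size of the linear flow $\eta=B^\top L^\dagger\omega$ as a criterion. Their test $\|\eta\|_\infty<1$ is exact on trees but can fail on rings. Jafarpour and Bullo [2] obtained a test valid on all graphs, $\|\eta\|_\infty\le g(\|\mathcal P\|_\infty)$, where $\mathcal P$ is the cutset projection and $g(p)\sim 4/(3\sqrt p)$. We write $\Omega$ for this ball.

To locate the state, Huang, Jafarpour and Bullo [3] expanded it in powers of $\eta$. Their main theorem gives convergence on a subset of $\Omega$ that depends on a spanning tree. The sequel [4] replaces this subset by a ball defined through the cycle projection, again contained in $\Omega$. To our knowledge, these are the best convergence domains available for general graphs. The simulations in [3] suggest convergence well beyond the proved range.

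Later work has concentrated on existence. Winding cells and convex programs give exact algorithms [5]–[7], and a posteriori estimates give accurate certificates for individual instances [8], [9]. These results concern real solutions with phase differences at most $\pi/2$. They do not locate the complex singularities that govern convergence of the series.

*Contribution.* We improve the main theorem of [3] in three ways, for connected graphs that contain a cycle.

First, the series converges whenever $\|\eta\|_\infty\le\sin\sqrt{7/(3\|\mathcal P\|_\infty+1)}$. This ball strictly contains $\Omega$, and hence the domains of [3] and [4].

Second, we give a test in terms of sums along cycles. If all cycles have length at most $\ell$, it covers $\|\eta\|_\infty\le\ell^{-1/3}$ for every $\ell$, and $\|\eta\|_\infty\le(1-o(1))(24\pi/\ell)^{1/3}$ as $\ell\to\infty$. The sum is an exponentially stable state, although this test does not confine its phase differences to $(-\pi/2,\pi/2)$.

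Third, $(24\pi/\ell)^{1/3}$ is the exact asymptotic worst-case threshold, both for convergence and for existence of an exponentially stable state.

Complexifying the Kuramoto map is the idea of [3]. Complex Kuramoto dynamics are studied in [10], and holomorphic methods for voltage stability in [11]. We also use three classical tools: the degree of holomorphic maps [12], the feasible tension theorem [13], and the representation of symmetric planar convex bodies as zonoids [14]. The new step is an inequality for the complex sine on a particular convex body. Together with these tools, it yields a closed surface that complex solutions cannot cross.

## II. Notation

Throughout, $G$ is a connected simple undirected graph with $n$ nodes, $m$ edges and weights $a_e>0$. Its incidence matrix is $B$, its weight matrix is $\mathcal A=\operatorname{diag}(a_e)$, and $L=B\mathcal AB^\top$. For $w\in\mathbb C^m$, put $L_w=B\mathcal A\operatorname{diag}(w)B^\top$. The cutset projection $\mathcal P=B^\top L^\dagger B\mathcal A$ projects onto $\operatorname{Img}(B^\top)$ along $\operatorname{Ker}(B\mathcal A)$. We set $p=\|\mathcal P\|_\infty\ge1$. Cycles are simple, and $|C|$ is the length of a cycle $C$.

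The real and complex vectors with zero sum form the spaces $\mathbb 1_n^\perp$ and $\mathbb 1_{\mathbb C}^\perp$. The complex range of a matrix is denoted by $\operatorname{Img}_{\mathbb C}$. Scalar functions act on vectors entrywise, and $\arcsin$ is the principal branch. The closed unit disc is $\mathbb D$. For complex numbers or vectors, $\langle u,v\rangle=\operatorname{Re}(u^Hv)$.

## III. Heterogeneous Kuramoto model

In a rotating frame, the model reads
$$\dot\theta=\omega-B\mathcal A\sin(B^\top\theta),\qquad\omega\in\mathbb 1_n^\perp. \tag{1}$$
A *synchronization manifold* is an equilibrium of (1), taken modulo common rotations. We represent it by a vector $\mathbf x^*\in\mathbb 1_n^\perp$. It is locally exponentially stable if and only if $L_{\cos(B^\top\mathbf x^*)}$ is positive definite on $\mathbb 1_n^\perp$.

Set $\eta=B^\top L^\dagger\omega$, so that $\omega=B\mathcal A\eta$. The equilibrium equation is then equivalent to
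$$\mathcal P\sin(B^\top\mathbf x)=\eta. \tag{2}$$
For $\gamma<\pi/2$, the set $S^G(\gamma)=\{\mathbf x\in\mathbb 1_n^\perp:\|B^\top\mathbf x\|_\infty\le\gamma\}$ contains at most one solution [2, Theorem 10].

On a tree, $\mathcal P=I$ and the series studied below is that of $\arcsin\eta$. **From now on we assume that $G$ contains a cycle.**

## IV. Synchronization of Kuramoto model

The Kuramoto map $f_{\rm K}(\mathbf x)=\mathcal P\sin(B^\top\mathbf x)$ is odd and analytic. Its derivative at the origin is the isomorphism $B^\top:\mathbb 1_n^\perp\to\operatorname{Img}(B^\top)$. Its local inverse therefore has an expansion
$$B^\top f_{\rm K}^{-1}(\eta)=\sum_{j\ge0}A_{2j+1}(\eta)=\eta+\tfrac16\mathcal P\eta^{3}+\cdots, \tag{3}$$
where $A_{2j+1}$ is a real homogeneous polynomial map of degree $2j+1$. A recursion for these maps is given in [3]. Absolute convergence means that $\sum_j\|A_{2j+1}(\eta)\|_\infty<\infty$.

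We first recall the result to be improved. Put
$$\gamma^*=\arccos\frac{p-1}{p+1},\qquad g(p)=\sin\gamma^*-\frac{p-1}2(\gamma^*-\sin\gamma^*),$$
and $\Omega=\{\eta\in\operatorname{Img}(B^\top):\|\eta\|_\infty\le g(p)\}$. The function $g$ is decreasing.

**Theorem 1 (Huang–Jafarpour–Bullo [3]).** *Let $B_{\rm s}$ be the incidence matrix of a spanning tree, and let $B_{\rm s}^\#=(B_{\rm s}^\dagger B)^\top$.*

*(i) If $\eta\in\Omega$, then $S^G(\gamma^*)$ contains a unique synchronization manifold $\mathbf x^*$, and it is locally exponentially stable.*

*(ii) If the stronger condition $\|B_{\rm s}^\top L^\dagger\omega\|_\infty\le g(p)/\|B_{\rm s}^\#\|_\infty$ holds, then (3) converges absolutely to $B^\top\mathbf x^*$.*

We introduce two new tests. Define
$$\tau_p=\sqrt{\frac7{3p+1}},\qquad r(p)=\sin\tau_p,\qquad\gamma_p=\frac{47}{40}\tau_p<\frac\pi2.$$
The *projection test* is
$$\|\eta\|_\infty\le r(p). \tag{T1}$$

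The second test has parameters $R\in(0,\pi/2)$ and $\kappa\in\mathbb R$. Write $c_R=\cot R$ and $\psi_R=-\log\cos R$. For $0\le x<\min\{1,c_R\}$, let $\sigma(x)=\sigma_1(x)+\sigma_2(x)$, where
$$\sigma_1(x)=\frac1R\Big(\Big|\frac{x^3}6-\kappa x\Big|+\arcsin x-x-\frac{x^3}6\Big),\qquad
\sigma_2(x)=\frac{(1-\sqrt{1-x^2})^2}{2c_R\psi_R\,(c_R-x)}.$$
The *cycle test* asks that, for some $R$ and $\kappa$,
$$\|\eta\|_\infty<\min\{1,c_R\},\qquad\max_e\sigma(|\eta_e|)<1,\qquad\max_C\sum_{e\in C}\sigma(|\eta_e|)<2. \tag{T2}$$

**Theorem 2 (Synchronization and convergence).** *Assume (T1) or (T2).*

*(i) The series (3) converges absolutely to $B^\top\mathbf x^*$, where $\mathbf x^*$ is a locally exponentially stable synchronization manifold of (1).*

*(ii) Under (T1), $\mathbf x^*\in S^G(\gamma_p)$. Under (T2), $\|B^\top\mathbf x^*-(1+\kappa)\eta\|_\infty\le2R$.*

*(iii) For $0\le\vartheta<1$ and $N\ge1$, the truncation error at the frequencies $\vartheta\omega$ satisfies*
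$$\sum_{j>N}\|A_{2j+1}(\vartheta\eta)\|_\infty\le\frac{4\vartheta^{2N+3}}{1-\vartheta^2}.$$

*Proof.* Theorem 11 in the Appendix provides a map $y(t)\in\operatorname{Img}_{\mathbb C}(B^\top)$, holomorphic near $\mathbb D$, with $y(0)=0$ and $\mathcal P\sin y(t)=t\eta$. By local uniqueness of the inverse, its Taylor series is $\sum_jt^{2j+1}A_{2j+1}(\eta)$. The radius of convergence exceeds $1$ and the coefficients are real. Hence (3) converges absolutely to $y(1)=B^\top\mathbf x^*$, where $\mathbf x^*$ is a real solution of (2).

For $t\in[0,1]$, the matrix $L_{\cos y(t)}$ is real symmetric, and it is invertible on $\mathbb 1_n^\perp$ by Theorem 11. It equals $L$ at $t=0$, so it is positive definite on $\mathbb 1_n^\perp$ at $t=1$. This proves (i). Part (ii) is the case $t=1$ of the bounds in Theorem 11.

For (iii), let $\varphi$ be an entry of $y(t)$ under (T1), or of $y(t)-(t+\kappa t^3)\eta$ under (T2). It has real coefficients, and $|\operatorname{Re}\varphi|\le\pi$ on $\mathbb D$. Its coefficient of order $k\ge1$ is
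$$\frac1\pi\int_0^{2\pi}\operatorname{Re}\varphi(e^{\mathrm i\phi})\cos(k\phi)\,d\phi,$$
which has modulus at most $4$. Thus $\|A_{2j+1}(\eta)\|_\infty\le4$ for $j\ge2$, and (iii) follows by homogeneity. ∎

**Corollary 3 (Explicit domains).**

*(i) We have $r(p)>g(p)$. In particular, for every $\eta\in\Omega$, the series (3) converges absolutely to $B^\top\mathbf x^*$, with $\mathbf x^*$ as in Theorem 1(i).*

*(ii) Test (T2) holds if $\|\eta\|_\infty\le3/4$ and $\sum_{e\in C}|\eta_e|^3\le1$ for every cycle $C$. In particular, it holds if all cycles have length at most $\ell$ and $\|\eta\|_\infty\le\ell^{-1/3}$.*

*Proof.* For (i), we first show that $p\ge4/3$. Let $C$ be a shortest cycle, of length $k\ge3$. The matrix $\mathcal A^{1/2}(I-\mathcal P)\mathcal A^{-1/2}$ is an orthogonal projection whose range contains a unit vector supported on $C$. Hence some $e\in C$ has $b:=1-\mathcal P_{ee}\in[1/k,1]$.

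Row $e$ of $I-\mathcal P$ lies in $\operatorname{Ker}B$, so it is a sum of sign-consistent cycle flows. Each cycle has at least $k$ edges, so this row has $1$-norm at least $kb$. Therefore
$$p\ge(1-b)+(k-1)b\ge2-2/k\ge4/3.$$

Next put $s=\sin(\gamma^*/3)$. Then $\sin\gamma^*=3s-4s^3$ and $\gamma^*\ge3s+s^3/2$. Maximizing over $s\ge0$ gives
$$g(p)\le3s-\frac{9p+7}4s^3\le\frac4{\sqrt{9p+7}}. \tag{4}$$
The function $\sin^{-2}\tau-\tau^{-2}$ increases on $(0,\pi)$ and is less than $0.46$ at $\tau^2=7/5$. Since $p\ge4/3$, we have $\tau_p^2\le7/5$, and so
$$r(p)^{-2}<\frac{3p+1}7+0.46<\frac{9p+7}{16}\le g(p)^{-2}.$$
The two manifolds coincide by uniqueness in $S^G(\max\{\gamma_p,\gamma^*\})$.

For (ii), take $R=\pi/4$ and $\kappa=0$. Then
$$\sigma(x)=\frac4\pi(\arcsin x-x)+\frac{(1-\sqrt{1-x^2})^2}{(1-x)\log2}.$$
The power series of $\sigma(x)/x^3$ has nonnegative coefficients, and $\sigma(3/4)<0.79$. Hence $\sigma(x)\le1.9x^3<1$ on $[0,3/4]$, which gives (T2). The last claim follows because $\ell\ge3$ and $3^{-1/3}<3/4$. ∎

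**Remark 4.**

1. The convergence test of [4] is $\|\eta\|_\infty<h(q)$, where $q=\|I-\mathcal P\|_\infty$ and
$$h(q)=\sqrt{2q+1}-q\arccos\frac q{q+1}=g(2q+1).$$
Since $|p-q|\le1$, we have $h(q)\le g(p)<r(p)$. Moreover, $r(p)/h(q)\to\sqrt{21/8}\approx1.62$ as $p\to\infty$.
2. The appendix of [3] uses a bound on $\operatorname{sinc}$ that holds for real arguments but fails for imaginary ones, where $\operatorname{sinc}>1$. We do not use that appendix, so Corollary 3(i) also gives an independent proof of Theorem 1(ii). Theorem 1(i) is proved in [2]. □

## V. Optimal threshold

Consider all weighted graphs whose cycles have length at most $\ell$. This class contains every graph on at most $\ell$ nodes. Let $\rho_\ell^{\rm ser}$ be the supremum of the $\rho$ such that $\|\eta\|_\infty\le\rho$ implies convergence of (3) throughout the class. Define $\rho_\ell^{\rm syn}$ in the same way for existence of a locally exponentially stable synchronization manifold, anywhere on the torus.

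**Theorem 5 (Asymptotically optimal threshold).**

*(i) There are absolute constants $C_0$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$, all cycles of $G$ have length at most $\ell$, and*
$$\|\eta\|_\infty^3\le\frac{24\pi}\ell\big(1-C_0\ell^{-1/9}\big),$$
*then (T2) holds, and hence so does Theorem 2.*

*(ii) For every $\ell\ge26$ there are an unweighted planar graph with all cycles of length at most $\ell$, and frequencies with $\|\eta\|_\infty^3\le24\pi/(\ell-7)$, such that (3) diverges and (1) has no locally exponentially stable synchronization manifold.*

*Consequently, both $\rho_\ell^{\rm ser}$ and $\rho_\ell^{\rm syn}$ equal $(24\pi/\ell)^{1/3}\big(1+O(\ell^{-1/9})\big)$.*

*Proof.* For (i), take
$$\varepsilon^3=\frac{24\pi}{\ell}(1-C_0\ell^{-1/9}),\qquad R=\frac\pi2-\ell^{-1/9},\qquad\kappa=\frac{\varepsilon^2}8.$$
For large $\ell$ we have $c_R\ge\ell^{-1/9}\ge2\varepsilon$ and $\psi_R\ge1$. Let $0\le x\le\varepsilon$. The Chebyshev bound $|4s^3-3s|\le1$ on $[0,1]$ gives $|x^3/6-\kappa x|\le\varepsilon^3/24$. Therefore
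$$\sigma_1(x)\le\frac{\varepsilon^3}{24R}+O(\varepsilon^5),\qquad\sigma_2(x)\le\varepsilon^4\ell^{2/9}.$$
It follows that $\ell\sigma(x)\le2-2C_0\ell^{-1/9}+O(\ell^{-1/9})$, with an implied constant independent of $C_0$. Choosing $C_0$ and then $\ell_0$ large gives $\sigma(x)<2/\ell$, and hence (T2).

For (ii), we use the accumulation of cubic errors around a long cycle, the mechanism behind the ring counterexamples of [1]. Let $k=\lfloor(\ell-2)/6\rfloor\ge4$, and choose $\varepsilon\in(0,1)$ with
$$2k\big(\arcsin\varepsilon-2\arcsin(\varepsilon/2)\big)=\pi. \tag{5}$$
This is possible because the left side equals $k\pi/3>\pi$ at $\varepsilon=1$. The bracket has nonnegative Taylor coefficients and leading term $\varepsilon^3/8$. Thus $\varepsilon^3\le4\pi/k\le24\pi/(\ell-7)$.

Take nodes $v_0,\dots,v_{3k}$. Join $v_{j-1}$ to $v_j$ by $M$ internally disjoint paths of length two, oriented toward $v_j$, and call these paths layer $j$. Add one further node $o$ and the edges $v_{3k}\to o\to v_0$. The graph is planar, and its cycles have length $4$ or $6k+2\le\ell$.

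On all edges of layer $j$ set $\eta_e=b_j$, where $b_j=\varepsilon$ if $3\mid j$ and $b_j=-\varepsilon/2$ otherwise. On the two edges at $o$ set $\eta_e=-\varepsilon$ and $\eta_e=\varepsilon$. All signed cycle sums vanish, so $\eta\in\operatorname{Img}(B^\top)$. It is the linear flow of $\omega=B\eta$.

Let $y$ be the vector of edge angles of a real equilibrium for $t\omega$, where $t\in[0,1]$. Then $\sin y-t\eta$ is a circulation. If $y'$ and $y''$ are the angles at $o$, this gives
$$\sin y'=c-t\varepsilon,\qquad\sin y''=c+t\varepsilon,\qquad|c|\le1,$$
and the total circulation through each layer is $c$. Call the equilibrium *regular* if, modulo $2\pi$, all edges of each layer $j$ carry the same angle $y_j\in(-\pi/2,\pi/2)$.

*For large $M$, no equilibrium at $t=1$ is regular.* A regular one has $y_j=\arcsin(b_j+c/M)$. By (5), $u:=2\sum_jy_j=\pi+O(1/M)$, uniformly in $|c|\le1$. Since $y'+y''\equiv-u\pmod{2\pi}$,
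$$2\varepsilon=\sin y''-\sin y'\le2|\cos(u/2)|=O(1/M).$$
Fix $M$ so large that this is impossible and $\varepsilon+1/M<1$.

*Every exponentially stable equilibrium is regular.* Let $\alpha,\alpha'$ be the two angles on a path of a layer. Balance at its midpoint gives $\sin\alpha=\sin\alpha'$. The corresponding diagonal entry $\cos\alpha+\cos\alpha'$ of $L_{\cos y}$ is positive. Hence, modulo $2\pi$, $\alpha=\alpha'\in(-\pi/2,\pi/2)$. The value of $2\alpha$ modulo $2\pi$ is the same for all paths of the layer, so $\alpha$ is too. Thus no exponentially stable equilibrium exists at $t=1$.

*The series diverges.* Suppose that it converges. By Abel's theorem and the identity theorem, $y(t)=\sum_jt^{2j+1}A_{2j+1}(\eta)$ is a continuous branch of equilibria for $t\in[0,1]$. For small $t$ it is small and exponentially stable, so its entries agree within each layer. By analyticity and continuity, they agree for all $t\in[0,1]$. Then $|\sin y_j(t)|\le\varepsilon+1/M<1$, so $y_j(t)$ never leaves $(-\pi/2,\pi/2)$. Hence $y(1)$ is regular, a contradiction. ∎

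**Remark 6.** The earlier tests cannot reach the order $\ell^{-1/3}$. Row $e$ of $\mathcal P$ is the unit electrical flow between the endpoints of $e$. In the graph above, let $e$ be an edge at $o$ and let $M\ge6k$. The rest of the graph has resistance $1+6k/M\le2$, so at least a third of the current follows paths of length $6k+1$. Thus $p\ge(6k+1)/3$. By (4), the thresholds of [2]–[4] are $O(\ell^{-1/2})$ on this graph. □

## VI. Conclusion

On every graph with a cycle, the inverse Kuramoto series converges beyond the synchronization region $\Omega$ of [3]. Over graphs with cycles of length at most $\ell$, convergence and exponentially stable synchronization have the same asymptotic worst-case threshold, $(24\pi/\ell)^{1/3}$. We do not claim that $r(p)$ or the error term $O(\ell^{-1/9})$ is optimal, and a particular network may have a larger convergence domain than either test certifies.

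## Appendix

Here we construct the complex branch used in Theorem 2. The first lemma reduces the task to excluding solutions from a boundary.

**Lemma 7.** *Let $U$ be a bounded open subset of a finite-dimensional complex vector space $X$. Let $V_t(z)\in X$ be holomorphic in $(t,z)$ near $\mathbb D\times\overline U$ and nonzero on $\mathbb D\times\partial U$. Suppose that $V_0$ has exactly one zero in $U$, with invertible Jacobian. Then the same holds for every $V_t$ with $t\in\mathbb D$, and the zero $z(t)$ is holomorphic near $\mathbb D$.*

*Proof.* By compactness, the hypotheses hold on a slightly larger disc. On that disc, homotopy invariance of the Brouwer degree gives $\deg(V_t,U,0)=1$.

We use the following classical facts [12]. A holomorphic map with no zeros on $\partial U$ has finitely many zeros in $U$. Each has positive index, and the index is $1$ exactly when the Jacobian is invertible. Hence $V_t$ has a single zero, with invertible Jacobian. The implicit function theorem shows that it is holomorphic in $t$. ∎

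For the projection test, put $\delta=7/40$ and $S=[-1,1]+\delta\mathbb D$. For $|\tau|<\pi$, define the holomorphic function
$$\Phi_\tau(w)=\frac{\sin(\tau w)}{\sin\tau}-w,\qquad\Phi_0=0.$$

**Lemma 8.** *If $|\tau|\le\tau_p$, then $\max_S|\Phi_\tau|<\delta/p$.*

*Proof.* We first show that, for $w\in S$ with $\operatorname{Re}w\ge0$,
$$|w(1-w)|<\tfrac27,\qquad|w-w^3|<\tfrac9{20}. \tag{6}$$
If $|w-1|\le\delta$, the two quantities are at most $\delta(1+\delta)<0.21$ and $\delta(1+\delta)(2+\delta)<0.448$.

Otherwise $x=\operatorname{Re}w\in[0,1]$. Both quantities increase with $|\operatorname{Im}w|$, so we may take $w=x+\mathrm i\delta$. Then
$$|w(1-w)|^2=\big(x(1-x)-\delta^2\big)^2+\delta^2\le\big(\tfrac14+\delta^2\big)^2<\big(\tfrac27\big)^2.$$
With $a=|w|^2\le1+\delta^2$, we also have $|w-w^3|^2=a(1-a)^2+4\delta^2a$. For $a\le0.44$, this is at most $4/27+0.0539<0.2025=(9/20)^2$. On $[0.44,1+\delta^2]$ the cubic first decreases and then increases, and its value at the right endpoint is below $0.13$. This proves (6).

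Let $M=\max_S|\Phi_\tau|$ and $E(w)=\Phi_\tau(w)-\tau^2(w-w^3)/6$. Then $E(0)=E(1)=0$ and $E''=-\tau^2\Phi_\tau$. Since $S$ is convex, the integral formula for the second divided difference gives
$$|E(w)|\le\tfrac12|w(1-w)|\,|\tau|^2M.$$
By (6) and the oddness of $\Phi_\tau$, we obtain $M<\tau_p^2(3/40+M/7)$. This rearranges to $M<7/(40p)$. ∎

For the cycle test, define
$$\psi(x+\mathrm iy)=\log\cosh y-\log\cos x\quad(|x|<\pi/2),\qquad K=\{\psi\le\psi_R\}.$$
The function $\psi$ is even and strictly convex, with $\psi(0)=0$. Hence $K$ is compact, symmetric and strictly convex, with smooth boundary. Moreover,
$$R\,\mathbb D\subseteq K\subseteq\{|\operatorname{Re}z|\le R\}. \tag{7}$$
The second inclusion is immediate. For the first, note that $\log\cosh y\le-\log\cos y$ for $|y|<\pi/2$. Also, $-\log\cos s$ is a power series in $s^2$ with nonnegative coefficients and no constant term. Together these give $\psi(z)\le-\log\cos|z|$ for $|z|<\pi/2$.

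For $f\in\mathbb C\setminus\{0\}$, let $d(f)$ be the unique maximizer of $\langle f,\cdot\rangle$ on $K$. It is a continuous function of $f/|f|$.

**Lemma 9.** *Let $t\in\mathbb D$, and let $\xi\in\mathbb R$ satisfy $x:=|\xi|<\min\{1,c_R\}$. Let $\sigma(x)<s\le1$, $f\ne0$ and $v\in d(f)+(1-s)K$. Then*
$$\big\langle f,\ \sin\big((t+\kappa t^3)\xi+v\big)-t\xi\big\rangle\ \ge\ c_R\psi_R\,\big(s-\sigma(x)\big)\,|f|.$$

*Proof.* Assume $|f|=1$, and write $d=d(f)$ and $\alpha=\arcsin(t\xi)$. The series of $\arcsin z$ and $1-\sqrt{1-z^2}$ have nonnegative coefficients, so
$$|\alpha-(t+\kappa t^3)\xi|\le R\sigma_1(x),\qquad|1-\cos\alpha|\le\beta:=1-\sqrt{1-x^2}.$$
Put $\mu=s-\sigma_1(x)\in(\sigma_2(x),1]$. By (7),
$$(t+\kappa t^3)\xi+v=\alpha+u,\qquad\text{where } u=d-w\text{ and }w\in(1-\mu)K.$$
Convexity gives $\psi(w)\le(1-\mu)\psi_R$.

Use subscripts $1$ and $2$ for the real and imaginary parts of $d,w,u$. The outer normal to $K$ at $d$ is
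$$\nabla\psi(d)=\tan d_1+\mathrm i\tanh d_2=\frac{\sin d}{\cos d_1\cosh d_2},$$
so $f=\sin d/|\sin d|$. Since $\cos d_1=\cos R\cosh d_2$, we have
$$|\sin d|=(\cosh^2d_2-\cos^2d_1)^{1/2}=\tan R\cos d_1.$$
Taking real parts in $2\sin\bar d\,\sin u=\cos(w-2\mathrm id_2)-\cos(2d_1-w)$ gives
$$\langle\sin d,\sin u\rangle=\cos w_1\cosh d_2\cosh u_2-\cos d_1\cosh w_2\cos u_1.$$
Set $H=\cosh u_2\ge1$ and $J=|1-\cos u|=\cosh u_2-\cos u_1$. Dividing by $|\sin d|$ yields
$$\langle f,\sin u\rangle=c_R\cosh w_2\,\big(e^{\psi_R-\psi(w)}H-\cos u_1\big)\ge c_R(\mu\psi_RH+J). \tag{8}$$

Next,
$$\sin(\alpha+u)-t\xi=\sin u-(1-\cos\alpha)\sin u-t\xi(1-\cos u),$$
and $|\sin u|^2=J(\cosh u_2+\cos u_1)\le2JH$. By (8) and the arithmetic–geometric mean inequality,
$$\begin{aligned}
\langle f,\sin(\alpha+u)-t\xi\rangle
&\ge c_R\mu\psi_RH+(c_R-x)J-\beta\sqrt{2JH}\\
&\ge H\Big(c_R\mu\psi_R-\frac{\beta^2}{2(c_R-x)}\Big)\\
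&=Hc_R\psi_R\big(s-\sigma(x)\big).
\end{aligned}$$
Since $H\ge1$, the lemma follows. ∎

The next lemma shows that the hypothesis of Lemma 9 can be met on all edges at once. This is where the cycles enter.

**Lemma 10.** *Let $s_e\in[0,1]$ satisfy $\sum_{e\in C}s_e\le2$ for every cycle $C$. Let $F\in\mathbb 1_{\mathbb C}^\perp$ be such that $f=B^\top F$ has no zero entry. Then there is $z\in\mathbb 1_{\mathbb C}^\perp$ with*
$$(B^\top z)_e\in d(f_e)+(1-s_e)K\qquad\text{for every edge }e.$$

*Proof.* Parametrize $\partial K$ by arc length as $\zeta(\phi)$. For $\nu\ne0$, the function $\langle\nu,\zeta'\rangle$ is positive on the open arc from $-d(\nu)$ to $d(\nu)$ and negative on the other open arc. Consequently,
$$\frac14\oint\operatorname{sign}\langle\nu,\zeta'\rangle\,\zeta'\,d\phi=d(\nu),\qquad\frac14\oint b\,\zeta'\,d\phi\in K, \tag{9}$$
for every real measurable $b$ with $|b|\le1$. The inclusion holds because the pairing of the second integral with any $\nu\neq0$ is at most $\frac14\oint|\langle\nu,\zeta'\rangle|\,d\phi=\max_K\langle\nu,\cdot\rangle$.

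The feasible tension theorem [13] states the following. Given $o\in\mathbb R^m$ and numbers $l_e\ge0$, there is $h\in\mathbb 1_n^\perp$ with $|(B^\top h)_e-o_e|\le l_e$ for all $e$ if and only if $|\chi_C^\top o|\le\sum_{e\in C}l_e$ for every cycle $C$. Here $\chi_C$ is the signed indicator vector of $C$.

Outside finitely many $\phi$, the signs $o_e(\phi)=\operatorname{sign}\langle f_e,\zeta'(\phi)\rangle$ are nonzero and locally constant. They are the signs of a real vector in $\operatorname{Img}(B^\top)$. Hence, on any cycle $C$, the numbers $(\chi_C)_eo_e(\phi)$ take both signs, and
$$|\chi_C^\top o(\phi)|\le|C|-2\le\sum_{e\in C}(1-s_e).$$
We may therefore choose a piecewise constant $h(\phi)\in\mathbb 1_n^\perp$ with $|(B^\top h(\phi))_e-o_e(\phi)|\le1-s_e$. By (9), the vector $z=\frac14\oint h\,\zeta'\,d\phi$ has the required property. ∎

**Theorem 11 (Complex synchronization branch).** *Assume (T1) or (T2). There is a map $y(t)\in\operatorname{Img}_{\mathbb C}(B^\top)$, holomorphic near $\mathbb D$, with $y(0)=0$ and $\mathcal P\sin y(t)=t\eta$. For every $t\in\mathbb D$, the matrix $L_{\cos y(t)}$ is invertible on $\mathbb 1_{\mathbb C}^\perp$, and:*

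*(i) under (T1), $\|y(t)\|_\infty\le\gamma_p$;*

*(ii) under (T2), $\|\operatorname{Re}(y(t)-(t+\kappa t^3)\eta)\|_\infty\le2R$.*

*Proof.* Assume (T1). Put $\xi=\eta/r(p)$ and $\tau(t)=\arcsin(t\,r(p))$, so that $|\tau(t)|\le\tau_p$ on $\mathbb D$. Define
$$V_t(z)=z+\mathcal P\Phi_{\tau(t)}(\xi+z),\qquad U=\{z\in\operatorname{Img}_{\mathbb C}(B^\top):\|z\|_\infty<\delta\}.$$
For $z\in\overline U$, the entries of $\xi+z$ lie in $S$. By Lemma 8, $V_t$ does not vanish on $\partial U$. Since $V_0$ is the identity, Lemma 7 gives a holomorphic zero $z(t)\in U$.

Set $y(t)=\tau(t)(\xi+z(t))$. Then $\mathcal P\sin y(t)=\xi\sin\tau(t)=t\eta$, and $\|y(t)\|_\infty\le(1+\delta)\tau_p=\gamma_p$ on $\mathbb D$. All entries of $\cos y(t)$ have positive real part, which gives invertibility.

Now assume (T2). Choose $s_e\in(\sigma(|\eta_e|),1]$ with $\sum_{e\in C}s_e\le2$ for every cycle. Put $X=\mathbb 1_{\mathbb C}^\perp$ and
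$$V_t(z)=B\mathcal A\big[\sin\big((t+\kappa t^3)\eta+B^\top z\big)-t\eta\big].$$
Define a compact convex set and a sphere in $X$ by
$$Q=\{z:(B^\top z)_e\in2K\text{ for all }e\},\qquad\Sigma=\{F:\|B^\top F\|_\infty=1\}.$$

*Step 1: the origin is the only zero of $V_0$ in $Q$.* Let $z\in Q$ be a zero, and write $B^\top z=u+\mathrm iv$ with $u,v$ real. By (7), $\|u\|_\infty\le2R<\pi$. Pairing $\operatorname{Re}V_0(z)$ with $\operatorname{Re}z$ gives $\sum_ea_eu_e\sin u_e\cosh v_e=0$, so $u=0$. Pairing the imaginary parts then gives $\sum_ea_ev_e\sinh v_e=0$, so $v=0$. The Jacobian at the origin is $L$, which is invertible on $X$.

*Step 2: there is a continuous map $\Gamma:\Sigma\to Q$ with*
$$\langle F,V_t(\Gamma(F))\rangle>0\qquad\text{for all }F\in\Sigma,\ t\in\mathbb D. \tag{10}$$
The points to which Lemma 10 applies are dense in $\Sigma$. Given $\epsilon>0$, cover $\Sigma$ by finitely many open balls of radius $\epsilon$, in the norm $\|B^\top\cdot\|_\infty$, centered at such points $F^i$. Let $z^i$ be the vectors given by Lemma 10, and let $(\lambda_i)$ be a partition of unity subordinate to the cover. Set $\Gamma(F)=\sum_i\lambda_i(F)z^i$. By convexity,
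$$(B^\top\Gamma(F))_e\in\tilde d_e+(1-s_e)K,\qquad\tilde d_e=\sum_i\lambda_i(F)\,d\big((B^\top F^i)_e\big)\in K.$$
In particular, $\Gamma(F)\in Q$.

Write $f=B^\top F$ and $c_0=c_R\psi_R\min_e(s_e-\sigma(|\eta_e|))>0$. Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $F$ and $t$. If $|f_e|\ge\sqrt\epsilon$, then $\tilde d_e=d(f_e)+o(1)$, and Lemma 9 gives
$$\big\langle f_e,\ \sin\big((t+\kappa t^3)\eta_e+(B^\top\Gamma(F))_e\big)-t\eta_e\big\rangle\ge c_0|f_e|-o(1).$$
If $|f_e|<\sqrt\epsilon$, the same inequality holds because $Q$ is bounded. Summing with the weights $a_e$, the left side of (10) is at least $c_0\min_ea_e-o(1)$. A small enough $\epsilon$ gives (10).

*Step 3: the set $\Gamma(\Sigma)$ encloses the origin.* By (10), $\Gamma$ never vanishes, and $V_0\circ\Gamma$ is homotopic in $X\setminus\{0\}$ to the inclusion of $\Sigma$. By Step 1, the maps $V_0(s\Gamma)/s$ with $0<s\le1$ avoid the origin. They extend continuously to $L\Gamma$ at $s=0$. Since $L$ is positive definite on $X$, the maps $((1-s)L+sI)\Gamma$ with $0\le s\le1$ also avoid the origin. Thus $\Gamma$ has winding number $1$ about $0$.

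Let $U$ be the component of $X\setminus\Gamma(\Sigma)$ containing $0$. The winding number of $\Gamma$ is $1$ about every point of $U$. It is $0$ about every point outside $Q$, because $\Gamma$ can be contracted within $Q$. Hence $U\subseteq Q$. Also $\partial U\subseteq\Gamma(\Sigma)$, where no $V_t$ vanishes, by (10).

Lemma 7 now gives a holomorphic zero $z(t)\in U$ with $z(0)=0$ and invertible Jacobian. Set $y(t)=(t+\kappa t^3)\eta+B^\top z(t)$. The equation $V_t(z(t))=0$ is equivalent to $\mathcal P\sin y(t)=t\eta$, and the Jacobian is $L_{\cos y(t)}$. The bound in (ii) follows from $z(t)\in Q$ and (7). ∎
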